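# Weak Adversaries in the Collins–Brown Coordination Game: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a network designer lose by preparing for the worst when the adversary is weak? Collins and Brown studied this question for graphical coordination games with $2m$ agents and $m$ edges, in which each component acts as a unit and the inferior convention carries a personal cost $p$. Their main theorem concerns an adversary too weak to convert a path with $m$ edges. It says that the path is within $2p$ of the best defense against a malicious adversary, and that this best defense has relative regret $O(1/\sqrt m)$ against an advertiser. We give a short proof of both claims from one fact: such a graph has at least $m$ components. The proof covers every $m$ and all admissible payoffs, and gives the explicit regret bound $p/\sqrt{2m}$. Separately, we prove their two companion theorems, with corrections for $m\le4$ and at one endpoint, when ties are broken against the designer.

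## I. Introduction

When agents choose their actions by watching their neighbors, an adversary can steer them by posing as a neighbor. An operator who does not know the adversary's goal can play a *security strategy*, a design that is optimal against the most harmful goal. She would then like to know what this caution costs her.

Impersonation in graphical coordination games was studied in [2], [3]. The role of the adversary's information is examined in [4], and tradeoffs between defenses in [5]. Collins and Brown [1] let the operator choose the graph and compared two opponents:

- a *malicious* adversary, who minimizes welfare, and
- an *advertiser*, who maximizes adoption of the inferior convention.

Their main result [1, Theorem 2] says that caution is cheap when the adversary is weak. Their proof is the only one we know of. For the malicious adversary, it replaces components by trees and then by copies of the cheapest tree. It then separates three cases, one of which uses $m\ge12$ while the other two are left to the reader. The advertiser is handled by another reduction to forests.

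The proof given here works on an arbitrary graph, with no graph transformations and no cases on component size. Since there are at least $m$ components and only $m$ edges, few components can be large. We apply this count once to a greedy attack and once to the advertiser's best response.

Two ingredients come from [1]. These are the comparison between the damage and the price of converting a component (Lemma 3 there), and the balancing of two bounds at $\sqrt m$ (Lemma 2 there). The greedy step is the classical subset-sum argument associated with J. L. Brown's criterion for complete sequences [6]. We prove everything we use.

The main theorem needs only Theorem 1(a), its own short proof in Section III, and Lemmas 1–3. The remaining material shows sharpness and treats the companion theorems.

## II. Model

### A. Agents and adversary

We use the model of [1]. Fix $m\ge1$ and $0<p<\alpha\le1$. The operator chooses a simple graph $g$ with $2m$ nodes and $m$ edges. Each node is an agent playing $x$ or $y$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays each $1$ if both play $y$, and otherwise pays nothing. An agent playing $y$ also bears the cost $p$. *Welfare* is the sum of these net payoffs.

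The adversary sees $g$ and attaches each of $k$ impostors to some agent. An impostor pays its agent $1$ for playing $y$. These payments do not count toward welfare.

### B. Emergent behavior

In an *emergent state*, all agents in a component play the same action, namely the one with the larger potential, with ties going to $y$. Suppose component $c$ has $m_c$ edges, $n_c$ nodes and $k_c$ impostors. Its potentials are $(1+\alpha)m_c$ for $x$ and $m_c-pn_c+k_c$ for $y$. The *price* of converting $c$ to $y$ and the resulting welfare loss are therefore

$$k^*(c)=\lceil \alpha m_c+pn_c\rceil,\qquad \Delta W(c)=2\alpha m_c+pn_c .$$

An isolated node is a component with price $1$ and loss $p$. All other components are called *edged*. Functions of components extend to sets by summation.

A set $S$ of components is *affordable* if $k^*(S)\le k$. Every placement of impostors converts an affordable set, and every affordable set is contained in a set so converted. Best responses can thus be described as follows. The malicious adversary $M$ picks an affordable set with the largest loss, and the advertiser $A$ picks one with the most nodes. We break the advertiser's ties toward larger loss, although Theorem 2 holds under any rule.

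Write $L(g,T)$ for the loss caused by type $T$. Welfare is then

$$W(g,T)=W_0-L(g,T),\qquad W_0=2m(1+\alpha).$$

Let $g^*(T)$ be any graph maximizing $W(g,T)$. The *relative regret* of the security strategy $g^*(M)$ is

$$R(M)=\frac{W(g^*(A),A)-W(g^*(M),A)}{W(g^*(M),A)} .$$

Let $d$ be the least positive integer with $\binom d2\ge m$. For $d\le v\le m+1$, let $H_v$ consist of a connected graph with $v$ nodes and $m$ edges, together with $2m-v$ isolated nodes. Three designs have names:

- SPARSE consists of $m$ disjoint edges.
- LINE is $H_{m+1}$ with a path as its edged component.
- COMPLETE is $H_d$.

## III. Contributions

The theorems are numbered as in [1]. The first identifies which adversaries count as weak. Let $k_{\max}(T)$ be the least $k$ at which type $T$ converts an edged component of every graph. Put

$$\kappa=\lceil m\alpha+(m+1)p\rceil,\qquad \theta(v)=2m-2v+\lceil m\alpha+vp\rceil .$$

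**Definition 1.** The triple $(m,\alpha,p)$ is *ordinary* if some graph has $n_c<k^*(c)$ for all its edged components.

The wording in [1] does not exempt isolated nodes, but the proof there requires this reading.

**Theorem 1.**
(a) $k_{\max}(M)=\kappa$.
(b) With ties broken toward larger loss, $k_{\max}(A)=\theta(d)$ if $m\ge5$ and the triple is ordinary. Otherwise $k_{\max}(A)=\kappa$.

The proof is in the Appendix. The condition $m\ge5$ is missing from [1]. We now come to the main theorem.

**Theorem 2.** Let $m\ge1$, $0<p<\alpha\le1$ and $k<k_{\max}(M)$. Then

$$W(g^*(M),M)-W(\mathrm{LINE},M)\le 2p,$$

and for every choice of the security strategy $g^*(M)$,

$$R(M)\le \frac{p}{\sqrt{2m}} .$$

*Proof.* Let $\mu=\min\{k,m\}$. The path in LINE has price $\kappa>k$, so only its $m-1$ isolated nodes can be converted. Hence $L(\mathrm{LINE},M)\le p\mu$. By Lemmas 2 and 3 in the Appendix, every graph $g$ satisfies

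$$L(g,M)\ge p(\mu-2),\qquad L(g,A)\ge p\big(\mu-\sqrt{2m}\big).$$

The first inequality gives the first claim. No adversary does more harm than $M$, so

$$W(g^*(M),A)\ge W(g^*(M),M)\ge W(\mathrm{LINE},M)\ge W_0-p\mu\ge 2m .$$

The second inequality gives $W(g^*(A),A)\le W_0-p\mu+p\sqrt{2m}$. Thus $R(M)$ has numerator at most $p\sqrt{2m}$ and denominator at least $2m$. ∎

Between the two thresholds, the adversary's goal matters much more.

**Theorem 3.** With the thresholds of Theorem 1, suppose $k_{\max}(M)\le k<k_{\max}(A)$. Then

$$W(g^*(A),A)-W(g^*(M),M)\ge\lfloor k/3\rfloor(2\alpha+2p)-kp. \tag{1}$$

*Proof.* The interval is nonempty, so by Theorem 1 the triple is ordinary, $m\ge5$, and $k<\theta(d)$. Put $g=g^*(M)$ and $j=\lfloor k/3\rfloor$. It suffices to find a graph $h$ with

$$L(g,M)-L(h,A)\ge j(2\alpha+2p)-kp. \tag{2}$$

If some affordable set in $g$ contains at least $j$ edges, then $h=\mathrm{COMPLETE}$ works by Lemmas 4 and 5. Otherwise Lemma 6 supplies $h$. ∎

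The statement in [1] also includes $k=k_{\max}(A)$, where (1) can fail, as we show next.

## IV. Examples

### A. Sharpness of Theorem 2

Take $\alpha+2p>2$, $m\ge3$ and $k=2$. An edge has price $3$, so SPARSE loses nothing, while LINE loses $2p$. The constant $2p$ is therefore best possible.

For the regret, take $\alpha=1$, $p=1/2$, $m=2q^2$ and $k=m-1$, with $q\ge4$ an integer. Any security strategy $g$ has $L(g,M)\le p(m-1)$. The set built in Lemma 2 has weight at least $m-3$. If it contained an edge, its loss would be at least $pm$ by (4). So it consists of isolated nodes, and $L(g,A)\ge p(m-3)$.

Now let $h$ consist of $q$ paths with $2q$ edges each, and $m-q$ isolated nodes. Each path has $2q+1$ nodes and price $3q+1$. An attack containing a path converts at most $k-q<m-q$ nodes, so $L(h,A)=p(m-q)$. Hence $R(M)\ge(q-3)/(8m)$, and the order $1/\sqrt m$ cannot be improved.

### B. Why the corrections are needed

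For $m=1$, $\alpha=1$, $p=0.9$, the triple is ordinary and $\theta(d)=1$. However, the only graph is an edge of price $3$, so $k_{\max}(A)=3$.

For $m=3$, $\alpha=0.55$, $p=0.1$, both thresholds equal $3$. An edge, a two-edge path, a triangle and a three-edge tree have prices $1,2,2,3$. At $k=3$, in every graph, both types convert all edged components and spend any remainder on an isolated node. The left side of (1) is then $0$, while the right side is $1$.

Finally, [1, Lemma 1] asserts that $L(g,M)\ge\lfloor k/3\rfloor(2\alpha+2p)$ for every $g$ throughout the range of Theorem 3. Take $m=6$, $\alpha=1$, $p=0.9$ and $k=13$, so that the thresholds are $13$ and $14$. The graph with two three-edge paths, each of price $7$, and four isolated nodes loses $13.2<15.2$. This is why Theorem 3 needs Lemma 6.

## Appendix

### A. Notation

The *weight* of a component is $w(c)=m_c+n_c$, so the total weight of a graph is $3m$. Since $p<\alpha\le1$ and $n_c\le m_c+1$,

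$$1\le k^*(c)\le w(c)\le 2m_c+1, \tag{3}$$

$$\Delta W(c)=p\,w(c)+(2\alpha-p)m_c\ge p\,w(c). \tag{4}$$

### B. Lemmas for Theorem 2

Here $g$ and $k$ are arbitrary, and $\mu=\min\{k,m\}$.

**Lemma 1.** Let $j,t\ge0$ be integers. If at most $j$ components have weight at most $t$, then $(m-j)\,t\le2m$.

*Proof.* A graph with $2m$ nodes and $m$ edges has at least $m$ components. At least $m-j$ of them have weight above $t$, and by (3) each of these has at least $t/2$ edges. ∎

**Lemma 2.** Some affordable set has weight at least $\mu-2$. Hence $L(g,M)\ge p(\mu-2)$.

*Proof.* Scan the components from heaviest to lightest, keeping each one if the total weight kept stays at most $\mu$. The kept set is affordable by (3). Write its weight as $\mu-r$.

Some component is rejected, since $3m>\mu$. Let $c$ be the last one rejected, and let $j$ components come after it. All $j$ are kept, so the unused allowance was at least $r+j$ when $c$ was examined. Therefore $r+j\le m$ and $w(c)>r+j$. Only the last $j$ components can then have weight at most $r+j$, and Lemma 1 gives

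$$2m\ge(m-j)(r+j)=mr+j(m-r-j)\ge mr .$$

So $r\le2$, and (4) gives the bound on the loss. ∎

**Lemma 3.** $L(g,A)\ge p(\mu-\sqrt{2m})$.

*Proof.* Let $S$ be any best response of the advertiser, and put $s=k^*(S)$. Then $S$ has at most $s$ components. Every other component has price, and hence weight, above $k-s$, since otherwise the advertiser would add it. Lemma 1 gives

$$(m-s)(k-s)\le2m,$$

so $s\ge\mu-\sqrt{2m}$. By (3) and (4), the loss is at least $ps$. ∎

### C. Proof of Theorem 1(a)

For $k<\kappa$, the path in LINE is unaffordable. For $k\ge\kappa$, any edged component $c$ of any graph is affordable. Given an attack on isolated nodes alone, drop $k^*(c)$ of them (or all of them, if there are fewer) and add $c$. The new attack is affordable. Its loss is strictly larger, because $\Delta W(c)>p\,k^*(c)$ by (3) and (4). So $M$ converts an edged component. ∎

This completes everything that Theorem 2 uses.

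### D. Proof of Theorem 1(b)

The function $\theta$ is decreasing on the integers. For an edged component put $\delta_c=\alpha m_c+pn_c-n_c$, so that $k^*(c)-n_c=\lceil\delta_c\rceil$. If $g$ has $v$ non-isolated nodes, then $v\ge d$ and

$$\sum_{c\text{ edged}}\delta_c=m\alpha-v(1-p). \tag{5}$$

**Lemma 4.** Let $d\le v\le m+1$ and $k<\theta(v)$. If $m\alpha+vp>v$, the advertiser converts only isolated nodes of $H_v$, so $L(H_v,A)=p\min\{k,2m-v\}$. For an ordinary triple, $m\alpha+dp>d$.

*Proof.* The edged component has price $K>v$. An attack containing it converts at most $v+k-K$ nodes. This is less than $k$, and it is less than $2m-v$ because $k<\theta(v)$. Isolated nodes alone therefore do strictly better. For an ordinary triple, the sum (5) is positive for some graph, which gives $m\alpha>d(1-p)$. ∎

Thus LINE keeps its edged component for $k<\kappa$. In the ordinary case, COMPLETE does so for $k<\theta(d)$.

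Conversely, let $k\ge\kappa$, and suppose the advertiser converts no edged component of $g$. Let $g$ have $\ell=2m-v$ isolated nodes. Any edged component $c$, together with isolated nodes, would yield $n_c+\min\{k-k^*(c),\ell\}$ converts. By the tie rule this is strictly less than $\min\{k,\ell\}$, so

$$k-\lceil\delta_c\rceil<\min\{k,\ell\}.$$

Hence every $\delta_c$ is positive, and the triple is ordinary. Each $\delta_c$ is then at most the sum (5), so $k<\ell+\lceil\delta_c\rceil\le\theta(v)\le\theta(d)$.

It follows that $k_{\max}(A)$ equals $\max\{\kappa,\theta(d)\}$ for ordinary triples and $\kappa$ otherwise. If $m\ge5$, then $d\le m-1$ and $\theta(d)\ge\theta(m-1)\ge\kappa$. If $m\le4$, then $d\ge m$ and $\theta(d)\le\theta(m)\le\kappa$. ∎

### E. Lemmas for Theorem 3

Put $j=\lfloor k/3\rfloor$, and write $m_S$ for the number of edges in a set $S$ of components.

**Lemma 5.** If an affordable set $S$ has $m_S\ge j$, then $L(g,M)\ge j(2\alpha+2p)$.

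*Proof.* We may assume that $S$ has only edged components. The number of isolated nodes of $g$ is $\sum_{c\text{ edged}}(2m_c-n_c)$. The terms are nonnegative, so this number is at least $3m_S-w(S)\ge3j-w(S)$. If $w(S)<3j$, add isolated nodes until the weight is $3j$. The set stays affordable by (3). In either case, (4) gives a loss of at least $3jp+(2\alpha-p)j$. ∎

**Lemma 6.** Let $m\ge5$ and $\kappa\le k<\theta(d)$. If every affordable set in $g$ has fewer than $j$ edges, then (2) holds for $h=H_v$ with $v=\max\{d,m-3\}$.

*Proof.* *The shape of $g$.* List the edged components by decreasing edge count. Let $S$ be the longest affordable initial segment, and put $s=|S|$. Then $s\ge1$ since $k\ge\kappa$. The segment is proper, since $k<\theta(d)\le3m$ gives $j\le m$. Let the next component $c'$ have $b$ edges. By hypothesis and (3),

$$3m_S+3\le k\le k^*(S)+k^*(c')-1\le2m_S+s+2b .$$

As $m_S\ge sb$, this gives $(s-2)(b-1)\le-1$, so $s=1$. Put $a=m_S$ and $e=a+b\le2a$. Then $k\le2e+1\le2m+1$, and the price formula gives

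$$3a+3\le k<e\alpha+(e+2)p+1 .$$

This inequality has three consequences:

- $p>1/2$, because $e\le2a$ and $\alpha\le1$.
- $k<\kappa+2$, because $e\le m$.
- $m-e\le1$, because $k\ge\kappa$ gives $(m-e)(\alpha+p)<1+p$.

*The attack.* The edged components other than $c'$ have total weight at most $2a+4\le k$, so they are affordable. They contain $f=m-b\ge m/2$ edges, so $u:=j-f\ge1$. Add isolated nodes until either they or the budget run out, and let $\nu$ be the number of nodes converted. If the isolated nodes run out, then $\nu\ge2m-b-1=m+f-1$. If the budget runs out, then $\nu\ge k-f$ by (3). In both cases $L(g,M)\ge2\alpha f+p\nu$.

*The design.* We have $4\le v\le m$ and $\alpha>p>1/2$, so $m\alpha+vp>v$. Both $\theta(d)$ and $\theta(m-3)\ge\kappa+2$ exceed $k$. Lemma 4 therefore gives $L(H_v,A)\le p(2m-v)$.

*The comparison.* Since $k\ge3j$ and $2\alpha<4p$, the left side of (2) minus the right side is at least $p(X-4u)$, where $X=\nu+v-2m+j$. It remains to show $X\ge4u$.

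If $\nu\ge k-f$, then $X\ge4u+3f-m-3\ge4u$, since $2f\ge m$ and $f\ge3$.

If $\nu\ge m+f-1$, then $X\ge v+u-1$, so we need $v\ge3u+1$. For $u=1$ this is $v\ge4$. For $u\ge2$, the bound $3u\le k-3f\le m/2+1$ gives $v\ge m-3\ge6u-5\ge3u+1$. ∎
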